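# Order-Optimal Search in Partially-Observed Change Detection and Isolation of Round Hot Spots

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many monitoring systems can read only $q$ of their $p$ sensors at a time and must search for one of many known failure modes. We determine the order of the search delay when the modes are hot spots. The dictionary consists of all translates, on a periodic grid, of an arbitrary finite family of bounded, nonnegative, roughly radially decreasing shapes, and the noise is independent Gaussian. Let $N$ be the number of complete frames needed to test for these shapes at a *known* location. Suppose that the budget and the hot spots are small enough for searching to dominate, and that the required in-control run length is at least $pN/q$. Then the minimax detection delay is $pN/q$, up to constants that depend only on the spatial dimension and a roundness parameter. One randomized sampling rule, driven by suitably weighted failure-mode likelihood ratios, attains this order for every such dictionary. It also isolates the mode at an explicit additive cost. For an inverse-distance hot spot, it can be faster by a factor of order $\log p$ than every nonadaptive procedure and every procedure that ignores the positions of the sensors.

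## 1 Introduction

Imaging sensors often produce more data than a controller can process in real time. A motivating example is hot-spot detection in laser powder bed fusion, where Zhao et al. (2022) read 200 of 8,591 pixels per frame. They describe the possible hot spots by a dictionary of spatial patterns. Their MTSSRP method keeps one Shiryaev–Roberts statistic per pattern and uses these statistics to choose the next pixels. In their experiments, it outperforms both adaptive sampling with sensor-level statistics and random sampling with mode-level statistics. Their theory concerns the in-control run length and the long-run ordering of the statistics, and gives no bound on the delay.

This leaves two questions. How small can the delay be for a given dictionary? Can mode-level statistics attain it?

There are two difficulties. 1) With thousands of sensors and a realistic false alarm rate, much of the delay is spent finding the hot spot. This time disappears from first-order asymptotics in which the model is fixed and the false alarm rate vanishes. 2) A hot spot may have a narrow peak and a wide, faint skirt, with its energy spread in an unknown way over many spatial scales. Rechecking only the peak of each candidate discards most of the signal, while rechecking every candidate's whole support may mean rereading the image.

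We answer both questions, up to constants, for Gaussian observations and translation-invariant dictionaries of round hot spots. In the search-dominated regime of Corollary 4,

$$
\text{minimax delay}\ \asymp\ \frac pq\times\{\text{number of complete frames needed at a known location}\}.
$$

Thus an optimal adaptive procedure performs like one that samples uniformly and is then told where to look. The shapes may be arbitrary in number and may overlap heavily. They need no parametric form.

The lower bound holds for every adaptive procedure. The upper bound comes from a simple planning rule that is the same for all dictionaries. Its analysis rests on a way of amplifying an arbitrary increasing test while moving from coarse scales to fine ones, without returning to a coarser scale.

Section 2 reviews related work. Section 3 presents the model, the algorithm and its properties. Section 4 gives an analytical comparison with benchmark methods, and Section 5 concludes. Proofs are in the appendices.

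## 2 Literature Review

Related work falls into three categories.

The first develops monitoring methods under a sampling constraint. TRAS (Liu et al., 2015) and TSSRP (Zhang and Mei, 2020) use sensor-level statistics. Wang et al. (2018) and Guo et al. (2020) exploit spatial structure. We take from Zhao et al. (2022) the problem and the idea of planning with failure-mode statistics.

The second concerns optimality as the in-control run length $\gamma$ grows. Xu et al. (2021) and Chaudhuri et al. (2024) study round-robin rules, and Doss and Zhu (2026) analyze Thompson sampling over streams. Gopalan et al. (2021) and Veeravalli et al. (2023) treat finite sets of post-change models. The closest setting to ours is that of Liu et al. (2026), who prove first-order optimality for sparse shifts in a localized basis. The benchmark in this literature is $\log\gamma$ divided by the best Kullback–Leibler information. It is the delay of an observer who knows the mode, so it does not measure the cost of searching a dictionary.

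The third concerns static signals. Under nonadaptive sampling, an unknown location costs a logarithmic factor (Dümbgen and Spokoiny, 2001; Arias-Castro et al., 2005). Repeated screening reduces this cost for sparse signals (Haupt et al., 2011; Malloy and Nowak, 2014). Castro (2014) shows that, for signals of one amplitude, the structure of a symmetric class of supports gives essentially no help in adaptive detection. Tánczos and Castro (2013) show that it can help in support estimation. To our knowledge, these works do not determine the adaptive complexity of a general family of shapes.

Our proofs borrow several ideas. The reduction from change detection to testing follows Lai (1998). Lemma 8 is an adaptive form of the convexity inequality of Kahane (1985). The amplification combines multilevel splitting (Kahn and Harris, 1951) with error reduction by voting (von Neumann, 1956). The square root of a maximal function is a standard weight in harmonic analysis (Coifman and Rochberg, 1980).

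## 3 Proposed Methodology

### 3.1 Problem Formulation and Background

The $p\ge16$ sensors form a $d$-dimensional periodic grid whose side is a power of two. Write $|j|$ for the sup-norm distance from $j$ to the origin, and $\mathbb B(x,r)=\{j:|j-x|<r\}$. Fix integers $\kappa\ge1$ and $L\ge0$, with $s=2^{(L+1)d}\le p$.

A *round template* is a nonzero vector $\phi\in[0,1]^p$ that vanishes outside $\mathbb B(0,2^L)$ and satisfies

$$
\phi_{j'}\le\phi_j\qquad\text{whenever }|j'|\ge\kappa|j|. \tag{1}
$$

It affects at most $s$ sensors. A product $\prod_{a=1}^d b(j_a)$ with $b$ symmetric and log-concave satisfies (1) with $\kappa=d$. This includes truncated Gaussian kernels and tensor products of a centered cardinal B-spline, of any width that fits the window.

Let $\Phi$ be any finite nonempty set of round templates. The $K=p|\Phi|$ failure modes are the pairs $k=(x,\phi)$, with means $\mu_{k,j}=\phi_{j-x}$. Put $\rho=\min_{\phi\in\Phi}\|\phi\|$, where $\|\cdot\|$ is the Euclidean norm.

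The variables $X_{j,t}$ are independent normal with unit variance. Their means are zero for $t\le\nu$ and $\mu_{k,j}$ for $t>\nu$. At time $t$, a procedure observes a set $C_t$ of at most $q$ sensors, chosen using the past and independent randomization. It raises an alarm at a stopping time $T$, and its delay is

$$
D(T)=\max_k\sup_{\nu\ge0}\mathbb E_{k,\nu}(T-\nu\mid T>\nu).
$$

The subscript $0$ alone denotes the law with no change. For $\gamma\ge2$, let $D^*$ be the infimum of $D(T)$ over all procedures with $\mathbb E_0T\ge\gamma$.

Let $Z$ be a standard normal vector. Call a finite set $V$ of vectors *testable* if some test $\psi$, with values in $[0,1]$, satisfies

$$
\mathbb E\psi(v+Z)-\mathbb E\psi(Z)\ge\tfrac12\qquad\text{for all }v\in V.
$$

We call the left side the *gap* of the test. Define

$$
N(V)=\inf\{n>0:\sqrt n\,V\text{ is testable}\},\qquad N=N(\Phi). \tag{2}
$$

Thus $N$ is the number of complete frames, possibly fractional, needed when the center is known and the shape is not. It involves neither a sampling policy nor a change point.

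Throughout, $c$ and $C$ are positive constants depending only on $d$ and $\kappa$, as are the constants implied by $\asymp$.

### 3.2 Review of Relevant Methodology

We use four standard facts.

**(F1) Minimax theorem.** A finite set $V$ is testable if and only if every mixture of the laws of $v+Z$, $v\in V$, has total variation distance at least $1/2$ from the law of $Z$.

**(F2) Maximal inequality.** A nonnegative supermartingale with initial mean at most $a$ reaches level $b$ with probability at most $a/b$.

**(F3) Negative association** (Joag-Dev and Proschan, 1983). Multinomial counts are negatively associated. Hence, if $I_j$ indicates that $j$ appears among $q$ independent identically distributed draws, and $c_j\ge0$, then

$$
\mathbb E e^{-\sum_jc_jI_j}\le\exp\Big\{-\sum_j(1-e^{-c_j})\,\mathbb EI_j\Big\}.
$$

**(F4) KKM lemma** (Knaster et al., 1929). Let $F_\phi$, $\phi\in\Phi$, be closed sets of probability vectors on $\Phi$. If every $\pi$ belongs to some $F_\phi$ with $\pi_\phi>0$, then the sets have a common point.

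### 3.3 Proposed Algorithm

The algorithm uses a probability vector $\pi$ on $\Phi$ and runs in cycles of length $\tau$. Each cycle discards all earlier data and draws a uniform random translation of the dyadic grid.

For $0\le i\le L$, let $Q_i(j)$ be the dyadic cube of side $2^i$ containing $j$. Cubes of side $2^L$ are called *tiles*. Two tiles are *neighbors* if they are at most three tile steps apart in every coordinate. A tile has at most $7^d$ neighbors, including itself.

#### 3.3.1 Recursive Monitoring Statistics Update

Within a cycle, start from $\Lambda_{k,0}=1$ and set

$$
\Lambda_{k,t}=\Lambda_{k,t-1}\exp\Big\{\sum_{j\in C_t}\big(\mu_{k,j}X_{j,t}-\tfrac12\mu_{k,j}^2\big)\Big\}.
$$

For a dyadic cube $Q$, define

$$
\Lambda_t(Q)=\frac1{|Q|}\sum_{x\in Q}\sum_{\phi\in\Phi}\pi_\phi\Lambda_{(x,\phi),t}.
$$

Let $\bar\Lambda_t$ be the same average over the whole grid.

#### 3.3.2 Detection Decision and Failure Mode Isolation

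The *detection rule* stops at the end of the first cycle with $\bar\Lambda_\tau\ge A$.

For isolation, fix a second threshold $A'>1$. A cycle *reports* $k$ if $\bar\Lambda_\tau\ge A$ and $\Lambda_{k,\tau}\ge A'\Lambda_{l,\tau}$ for all $l\ne k$. The *isolation rule* groups the cycles into consecutive disjoint pairs. It stops after the first pair in which both cycles report the same mode, and outputs that mode as $\hat k$.

#### 3.3.3 Planning for Adaptive Sampling

Give sensor $j$ the score

$$
S_t(j)=\max_Q\sqrt{\Lambda_t(Q)}, \tag{3}
$$

where $Q$ ranges over $Q_0(j),\dots,Q_L(j)$ and the neighbors of $Q_L(j)$. Draw $q$ sensors independently with probabilities proportional to their scores, and let $C_{t+1}$ be the set of distinct sensors drawn.

The maximum lets evidence at any scale attract samples. The square root keeps the total score under control however many scales there are. Given the mode statistics, all scores can be computed in $O(K)$ operations.

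### 3.4 Properties of the Proposed Algorithm

We begin with a bound that applies to all procedures.

**Theorem 1 (Lower Bound).** *Every procedure with $\mathbb E_0T\ge\gamma$ satisfies*

$$
D(T)\ge c\min\Big\{\gamma,\frac{pN}{q}\Big\}
\qquad\text{and}\qquad
D(T)\ge c\min\Big\{\sqrt\gamma,\frac{\log\gamma}{\rho^2}\Big\}.
$$

For the upper bounds, assume

$$
\max\{s,q\}\log p\le p, \tag{4}
$$

and define

$$
\tau_0(A)=\frac{pN}{q}+\Big(1+\frac sq\Big)\frac{\log A}{\rho^2}+\log\log p,
\qquad
\Delta=\min\Big\{\rho,\ \min_{k\ne l}\|\mu_k-\mu_l\|\Big\}.
$$

**Proposition 2 (One Cycle).** *Assume (4). Let $\pi$ be arbitrary and $A\ge2$. Draw a mode with a uniform center and an independent template from $\pi$, and suppose that it is present throughout a cycle.*

*(a) If $\tau\ge C\tau_0(A)$, then $\bar\Lambda_\tau\ge A$ with probability at least $3/4$.*

*(b) If $\Delta>0$ and $\tau\ge C\{\tau_0(A)+(1+s/q)\Delta^{-2}\log(KA')\}$, then the cycle reports the true mode with probability at least $3/4$.*

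A suitable choice of weights turns this average guarantee into a worst-case one.

**Theorem 3 (Detection Delay).** *Assume (4), and take $A=\gamma$ and $\tau=\lceil C\tau_0(\gamma)\rceil$. There are weights $\pi$ for which the detection rule satisfies $\mathbb E_0T\ge\gamma$ and $D(T)\le3\tau$.*

Together, Theorems 1 and 3 give the main result.

**Corollary 4 (Minimax Delay).** *Let $\Phi$ be any finite family of round templates.*

*(a) If $\max\{s,q,q\rho^2\}\log(p\gamma)\le p$ and $\gamma\ge pN/q$, then*

$$
D^*\asymp\frac pq\,N(\Phi).
$$

*(b) If $s\le q$, $\max\{q,q\rho^2\}\log p\le p$ and $\gamma\ge\tau_0(\gamma)^2$, then*

$$
D^*\asymp\frac pq\,N(\Phi)+\frac{\log\gamma}{\rho^2}.
$$

*In both cases, the rule of Theorem 3 attains this order.*

**Theorem 5 (Failure Mode Isolation).** *Assume (4), $\Delta>0$ and $0<\beta<1$. Take $A=\max\{\gamma,3/\beta\}$, $A'=3K/\beta$ and*

$$
\tau=\Big\lceil C\Big\{\tau_0(\gamma)+\Big(1+\frac sq\Big)\frac{\log(K/\beta)}{\Delta^2}\Big\}\Big\rceil .
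$$

*There are weights $\pi$ for which the isolation rule satisfies $\mathbb E_0T\ge\gamma$, $D(T)\le6\tau$ and*

$$
\max_k\sup_{\nu\ge0}\mathbb P_{k,\nu}(\hat k\ne k\mid T>\nu)\le\beta .
$$

The extra term involves $s/q$ in place of $p/q$. Whenever it is $O(pN/q)$, isolation leaves the orders in Corollary 4 unchanged.

### 3.5 Choice of Parameters

The cycle length depends on $N$, for which the following bounds are available.

**Proposition 6 (Cost of an Unknown Shape).** *For every finite family of round templates,*

$$
\frac1{\rho^2}\le N\le\frac{C\min\{\log(1+|\Phi|),\sqrt{L+1}\}}{\rho^2}.
$$

*For every $L$ and $0<\rho\le1$, some family has $N\ge c\sqrt{L+1}/\rho^2$.*

In the regime of Corollary 4(a), a known shape therefore has delay of order $p/(q\rho^2)$, however its energy is spread over scales. Not knowing the shape costs at most a factor of order $\sqrt{\log s}$, however large the dictionary, and this factor is attained.

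A single template needs no weights. For several templates, Proposition 2 holds for any weights, but the minimax weights come from a fixed-point argument and are not given by a formula. The constants in the proofs are large and are not intended for tuning.

## 4 Comparison with Benchmark Methods

Call a procedure *nonadaptive* if its sampling schedule is independent of the data. It may use any statistic, so this class contains the MRandom benchmark of Zhao et al. (2022).

Call a procedure *sensor-level* if permuting the coordinates of the post-change mean does not alter the law of $T$. This class contains TRAS and TSSRP with a common local model, a uniformly random initial layout and random tie-breaking.

**Proposition 7.** *Let $\phi\in\Phi$ and suppose that $\mathbb E_0T\ge\gamma$.*

*(a) A nonadaptive procedure satisfies*

$$
D(T)\ge c\min\Big\{\gamma,\frac{p\log(1+p/s)}{q\|\phi\|^2}\Big\}.
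$$

*(b) If $s\le p^{1/5}$ and $p$ exceeds an absolute constant, a sensor-level procedure satisfies*

$$
D(T)\ge c\min\Big\{\gamma,\frac{p}{q\|\phi\|_*^2}\Big\},
\qquad\text{where }\ \|\phi\|_*^2=\sup_{y>0}y^2\,|\{j:\phi_j\ge y\}|.
$$

As an example, take the single template $\phi_j=\delta(1+|j|)^{-d/2}$ on $\mathbb B(0,2^L)$, scaled so that $\rho=1$. For images, this is an inverse-distance hot spot. Here $\|\phi\|_*^2\le2^d\delta^2$, while summing over dyadic rings gives $1\ge(L+1)\delta^2$. For large $p$, with $p^{1/6}\le s\le p^{1/5}$, $q\le p/\log^2p$ and $\gamma=p^2$, we obtain the following.

| Procedure | Delay |
|---|---|
| Any nonadaptive procedure | at least $c\,(p/q)\log p$ |
| Any sensor-level procedure | at least $c\,(p/q)\log p$ |
| Proposed algorithm | at most $C\,p/q$, the optimal order |

In this example, neither adaptive sampling nor failure-mode information is enough alone, which supports the ranking that Zhao et al. (2022) observed.

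Part (a) also explains the restriction on $q$. Every procedure can be simulated from complete frames. Taking $q=p$ in (a) therefore gives $D^*\ge c\rho^{-2}\log p$ for every budget, provided that $s\le\sqrt p$ and $\gamma\ge\rho^{-2}\log p$. For a single template, the law $D^*\asymp pN/q$ must then fail when $q\gg p/\log p$.

## 5 Conclusion

For translation-invariant dictionaries of round hot spots in independent Gaussian noise, the optimal search delay is determined, up to constants and in the regimes of Corollary 4, by an ordinary testing problem at a known location. Mode-level likelihood ratios with the planning rule (3) attain it.

Our algorithm restarts its statistics and plans differently from MTSSRP, so the results do not show that MTSSRP itself is optimal. Correlated noise, elongated shapes and location-dependent dictionaries are not covered.

## Appendix A: Reduction to One Coordinate per Scale

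**Lemma 8.** *Let $\omega$ range over a finite set, and let $G_0,\dots,G_L$ be disjoint groups of sensors. Under $\omega$, suppose that the sensors in $G_i$ have means in $[0,a_{\omega,i}]$ and all others have mean zero. Suppose that a randomized adaptive test takes a bounded number of observations, at most $n_i$ of them from $G_i$, and has gap at least $1/2$ for every $\omega$. Then the set of vectors $(\sqrt{n_i}\,a_{\omega,i})_{i=0}^L$ is testable.*

*Proof.* Write $e(u,z)=\exp(uz-u^2/2)$, and let $\xi$ be standard normal. For $c_\omega,u_\omega\ge0$, the sum $\sum_\omega c_\omega e(u_\omega,\xi)$ is nondecreasing in $\xi$. Therefore

$$
\mathbb E\Big(\sum_\omega c_\omega e(u_\omega,\xi)-1\Big)^+
=\sup_z\Big\{\sum_\omega c_\omega\mathbb P(\xi+u_\omega>z)-\mathbb P(\xi>z)\Big\}. \tag{5}
$$

The right side is nondecreasing in every $u_\omega$.

Fix a prior $\pi$ and reveal the observations one at a time. After $t$ observations, let $\Lambda_{\omega,t}$ be the likelihood ratio and $r_{i,t}$ the unused part of the allowance $n_i$. With independent standard normal $Z_i$, put

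$$
V_t=\mathbb E_Z\Big(\sum_\omega\pi_\omega\Lambda_{\omega,t}\prod_i e(\sqrt{r_{i,t}}\,a_{\omega,i},Z_i)-1\Big)^+ .
$$

Suppose that the next observation is from $G_i$, so that $r=r_{i,t}\ge1$. Jointly in $\omega$, the factor $e(\sqrt r\,a_{\omega,i},Z_i)$ has the law of $e(a_{\omega,i},\xi)\,e(\sqrt{r-1}\,a_{\omega,i},Z_i)$. Taking the observation replaces $a_{\omega,i}$ in the first factor by the actual mean, which is no larger. Conditioning on the $Z$'s and using (5) shows that $V_t$ is a supermartingale under the null. Observations outside the groups leave it unchanged.

By Jensen's inequality, the final value of $V_t$ is at least $(\sum_\omega\pi_\omega\Lambda_{\omega,t}-1)^+$. The null expectation of this quantity is the total variation distance in the adaptive experiment, which is at least $1/2$. Hence $V_0\ge1/2$. Since $V_0$ is the total variation distance for the stated vectors, (F1) finishes the proof. ∎

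For a template $\phi$, define

$$
a_i=\min_{|j|<2^i}\phi_j,\qquad \theta_i=2^{id/2}a_i\qquad(0\le i\le L).
$$

Call $\theta=\theta(\phi)$ its *signature*, and let $\Theta$ be the set of signatures. We use the groups

$$
G_0=\mathbb B(0,2\kappa),\qquad G_i=\mathbb B(0,\kappa2^{i+1})\setminus\mathbb B(0,\kappa2^i)\quad(1\le i\le L). \tag{6}
$$

They cover the support of every template, and $|G_i|\le(4\kappa)^d2^{id}$. By (1), $\phi_j\le a_i$ on $G_i$.

**Lemma 9.** *We have $\|\theta\|^2\le\|\phi\|^2\le(4\kappa)^d\|\theta\|^2$ and $N(\Phi)\le N(\Theta)\le(4\kappa)^dN(\Phi)$.*

*Proof.* The upper bound on $\|\phi\|^2$ follows from (6). The upper bound on $N(\Theta)$ follows from Lemma 8, applied to one observation of each coordinate of $\sqrt n\,\phi+Z$.

For the other bounds, use the rings $\{0\}$ and $\mathbb B(0,2^i)\setminus\mathbb B(0,2^{i-1})$, $1\le i\le L$. Ring $i$ has at least $2^{id}$ sensors, and $\phi\ge a_i$ on it. This gives the norm inequality. It also shows that the standardized ring sums of $\sqrt n\,\phi+Z$ have means at least $\sqrt n\,\theta_i$. By Lemma 8 with one sensor per group, increasing nonnegative means preserves testability. Hence $N(\Phi)\le N(\Theta)$. ∎

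The total variation distance between $Z$ and $v+Z$ is at most $\|v\|/2$. Consequently,

$$
N(V)\ge\|v\|^{-2}\qquad\text{for every }v\in V. \tag{7}
$$

## Appendix B: Proof of Theorem 1

Assume that $D=D(T)$ is finite, and put $t=\lceil8D\rceil$. Since $D\ge1$, we have $8\le t\le9D$. If $\gamma<8t$, both claims hold, so assume $\gamma\ge8t$.

**Reduction to a test.** There is a $\nu$ with $\mathbb P_0(T>\nu)>0$ and

$$
\mathbb P_0(T\le\nu+t\mid T>\nu)\le t/\gamma .
$$

Otherwise, $\mathbb P_0(T>mt)<(1-t/\gamma)^m$ for all $m\ge1$, which would give $\mathbb E_0T<\gamma$.

Treat the history up to $\nu$, conditioned on $T>\nu$, as randomization, and reject if $T\le\nu+t$. By Markov's inequality, this is an adaptive test with

$$
\text{at most }n=qt\text{ observations},\quad\text{size}\le t/\gamma\le\tfrac18,\quad\text{power}\ge\tfrac78\text{ against every mode}. \tag{8}
$$

**The search term.** Let $\lambda=8\cdot4^dn/p$. Call $x$ *heavy* if, for some integer $r\ge1$, the test takes more than $\lambda r^d$ observations in $\mathbb B(x,r)$.

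Choose one such ball for every heavy point, and select a disjoint subfamily greedily in order of decreasing radius. Doubling the selected radii covers all heavy points. A doubled ball has at most $(4r)^d$ points, so at most $4^dn/\lambda=p/8$ points are heavy. Thus some fixed $x$ is heavy with null probability at most $1/8$.

Modify the test so that it stops and rejects just before any observation that would make this $x$ heavy. Its size is at most $1/4$, and its power is still at least $7/8$. It takes at most $\lambda(2\kappa)^d2^{id}$ observations from $x+G_i$. Applying Lemmas 8 and 9 to the modes centered at $x$ gives

$$
N(\Phi)\le N(\Theta)\le(2\kappa)^d\lambda\le CqD/p .
$$

**The confirmation term.** If $\gamma<t^2$, then $D\ge\sqrt\gamma/9$. Otherwise, $\gamma\ge64$ and the size in (8) is at most $\gamma^{-1/2}$. For a mode of norm $\rho$, the Kullback–Leibler divergence from the null over $t$ frames is at most $t\rho^2/2$. The data-processing inequality gives

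$$
t\rho^2/2\ge\tfrac78\log\sqrt\gamma-\log2\ge\tfrac14\log\gamma .\qquad∎
$$

## Appendix C: Proof of Proposition 2

We construct an auxiliary sequence of tests from the observations that the algorithm takes. The algorithm never computes these tests. Passing one of them forces a likelihood ratio to be large, and rule (3) then supplies the samples needed for the next.

Condition on the translation of the grid. Let $x^*$ be the true center, $Q^*=Q_L(x^*)$ its tile, and $\theta$ the true signature. Let $\mathbb P_Q$ be the law given $x^*\in Q$. Then $\Lambda_t(Q)$ is the likelihood ratio of $\mathbb P_Q$ to $\mathbb P_0$. For an event $E$ determined by time $t'$, stopping at the first crossing gives

$$
\mathbb P_Q\big(E,\ \Lambda_t(Q)<y\text{ for some }t\in[t',\tau]\big)\le y\,\mathbb P_0(E). \tag{9}
$$

### Step 1. Sampling rates

For $j$ uniform in a tile $Q$, the averages $\Lambda_t(Q_i(j))$ form a martingale as $i$ decreases. By (F2), the mean of the square root of their maximum is at most

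$$
\int_0^\infty\min\{1,\Lambda_t(Q)/v^2\}\,dv=2\sqrt{\Lambda_t(Q)}.
$$

Including the neighbors in (3),

$$
\sum_jS_t(j)\le(2+7^d)\sum_{\text{tiles }Q}|Q|\sqrt{\Lambda_t(Q)}.
$$

Work under $\mathbb P_{Q^*}$. If $Q$ is not a neighbor of $Q^*$, its modes have supports disjoint from the true support, so $\Lambda_t(Q)$ is a martingale of mean one. For every tile $Q$, the ratio $\Lambda_t(Q)/\Lambda_t(Q^*)$ is also a martingale of mean one. By (F2), outside an event of probability $0.02$, at all times

$$
\sum_{\text{non-neighbors}}|Q|\Lambda_t(Q)\le100p,\qquad
\sum_{\text{neighbors}}\Lambda_t(Q)\le100\cdot7^d\Lambda_t(Q^*).
$$

The Cauchy–Schwarz inequality then gives $\sum_jS_t(j)\le C\{p+s\sqrt{\Lambda_t(Q^*)}\}$.

Suppose that a dyadic cube $Q\subseteq Q^*$ has $\Lambda_t(Q)\ge y$. Every $j\in Q$ has $S_t(j)\ge\max\{\sqrt y,\sqrt{\Lambda_t(Q^*)}\}$. Since $1-(1-v)^q\ge\frac12\min\{1,qv\}$, its conditional probability of being observed next is at least

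$$
u(y)=c\min\{1,\ q/s,\ q\sqrt y/p\}. \tag{10}
$$

If $Q=Q^*$, the same bound holds throughout the neighboring tiles.

### Step 2. The initial test

Put $\eta=e^{-80}$, $J=6000$ and $n=2N(\Theta)$. Choose $w\in[Jn,2^dJn)$ to be an integer power of $2^d$, with a possibly negative exponent. Then $w\asymp N$.

Let $i_0$ be the least $i\ge0$ with $w2^{id}\ge1$. The numbers $n_i=w2^{id}$, $i\ge i_0$, are positive integers. Since $a_i\le1$, and by (7), every signature satisfies

$$
w\sum_{i<i_0}\theta_i^2\le1,\qquad w\|\theta\|^2\ge2J. \tag{11}
$$

Thus $i_0\le L$, and $\theta'=(\theta_i)_{i_0\le i\le L}$ satisfies $\|\theta'\|^2\ge\|\theta\|^2/2\ge c\rho^2$.

From $\sqrt w\,\theta'+Z$ one can generate $J$ independent copies of $\sqrt n\,\theta'+Z$. Fill the missing coordinates of each copy with pure noise, and apply a test with gap $1/2$ for $\sqrt n\,\Theta$. By (11), the missing signal lowers the gap by at most $1/(2\sqrt J)\le1/4$. Thresholding the average of the $J$ tests makes both errors at most $e^{-J/32}\le\eta^2/2$, by Hoeffding's inequality.

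The Bayes test for $\pi$ therefore has total error at most $\eta^2$. Its rejection region $U_0$, where the mixture likelihood ratio is at least one, is an increasing set because all signatures are nonnegative.

We will consider arrays whose columns are indexed by scales $i\ge i_0$. Let $g_0$ be the law with independent standard normal entries, and $g_\theta$ the law with mean $\sqrt w\,\theta_i$ added in column $i$. We have shown that $g_0(U_0)\le\eta$. By Markov's inequality, $g_\theta(U_0^c)\le\eta$ except with probability $\eta$.

### Step 3. Stages and data arrays

For each location $x$, define the disjoint shells $O_0(x)=\{x\}$ and $O_i(x)=Q_i(x)\setminus Q_{i-1}(x)$. We have $|O_i(x)|\ge2^{id}/2$, and the true mean is at least $a_i$ on $O_i(x^*)$.

A *stage with parameters $(M,y)$* consists of $\lceil30Mw/u(y)\rceil$ consecutive times. For each shell at a scale $i\ge i_0$, take its first $Mn_i$ observations in the stage, breaking ties by sensor index. If there are too few, pad the list with independent standard normal variables attached to that scale, shell and stage. These variables are included in the history at the end of the stage. Divide the list into $M$ batches, and divide each batch sum by $\sqrt{n_i}$.

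This gives every $x$ an array $Y(x)$ with $M$ rows and columns $i_0,\dots,L$. For fixed $x$, each observation is assigned to at most one position, and that position is determined before its noise is revealed. Hence the array $Z(x)$ formed from the noise and padding variables has law $g_0$, conditionally on the past before the stage.

Under the null, $Y(x)=Z(x)$. At the true center, every unpadded column satisfies

$$
Y_{b,i}(x^*)\ge Y^0_{b,i}:=\sqrt w\,\theta_i+Z_{b,i}(x^*), \tag{12}
$$

and $Y^0$ has conditional law $g_\theta$.

Say that a *shortage* occurs at scale $i$ if $O_i(x^*)$ needs padding although each of its sensors had observation probability at least $u(y)$ throughout the stage. By (F3), the exponential of

$$
(1-e^{-1})\times(\text{accumulated observation probabilities})-(\text{number of observations})
$$

in this shell is a supermartingale. A shortage therefore has probability at most

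$$
\exp\{Mn_i-0.6\cdot15Mn_i\}=e^{-8Mn_i}. \tag{13}
$$

### Step 4. Amplification from coarse to fine scales

Let $M_*$ be the power of two in $[\log p,2\log p)$. Set $M_0=1$ and

$$
m_r=\min\{2^{r+2},M_*/M_r\},\qquad M_{r+1}=m_rM_r,
$$

until $M_R=M_*$. Then $R\le C\log\log p$ and $\sum_{r\le R}M_r\le4\log p$. Define

$$
b_r=4^{r+5},\qquad f_r=\eta\,64^{-r},\qquad h_0=\eta,\qquad h_{r+1}=b_r^{m_r}h_r^{m_r-1}.
$$

The numbers $z_r=M_r^{-1}\log(1/h_r)$ satisfy $z_{r+1}=(1-1/m_r)z_r-(\log b_r)/M_r$. We have $\prod_{r<R}(1-1/m_r)\ge1/4$, and $M_r\ge4^r$ for $r<R$. Hence

$$
z_r\ge20-\log4\sum_{j\ge0}(j+5)4^{-j}>10 .
$$

It follows that $h_R\le p^{-10}$. Direct substitution also gives, for $r<R$,

$$
b_rh_r<1,\qquad b_rf_r<1,\qquad \binom{m_r}2(b_rf_r)^2\le f_{r+1},\qquad b_r\ge64m_r^2. \tag{14}
$$

Consider consecutive stages $r=0,\dots,R$ with parameters $(M_r,y_r)$, where $y_r=4^rM_r^2/(100\cdot2^d)$.

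Before stage $r$, each *active* location has a level $\ell_r$ and an increasing set $U_r$ of arrays with $M_r$ rows and columns $i_0,\dots,\ell_r$. We maintain $g_0(U_r)\le h_r$. Initially every location is active, with $\ell_0=L$ and the set $U_0$.

After a stage $r<R$, update each active location as follows.

1. For $i_0\le i\le\ell_r+1$, let $U_r^{(i)}$ be the section of $U_r$ obtained by fixing columns $i,\dots,\ell_r$ at their observed values. Put $H_i=g_0(U_r^{(i)})$. Then $H_{\ell_r+1}\le h_r$ and $H_{i_0}=\mathbf 1\{Y\in U_r\}$, where $Y$ is restricted to the columns in use.
2. If every $H_i<b_rh_r$, deactivate the location. Otherwise, let $\ell_{r+1}$ be the largest $i$ with $H_i\ge b_rh_r$.
3. Take the section *just before* this crossing, $V=U_r^{(\ell_{r+1}+1)}$. It is increasing, uses columns $i_0,\dots,\ell_{r+1}$, and has $g_0(V)<b_rh_r$.
4. Split $M_{r+1}$ rows into $m_r$ blocks of $M_r$ rows. Let $U_{r+1}$ be the set on which all but at most one block lie in $V$.

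The set $U_{r+1}$ is increasing, and $g_0(U_{r+1})\le m_r(b_rh_r)^{m_r-1}\le h_{r+1}$. In stage $R$, an active location *passes* if its array lies in $U_R$.

### Step 5. Active locations have large likelihood ratios

Under the null, $H_i$ is a martingale as $i$ decreases. By (F2) and (14), a location is active before stage $r$ with probability at most

$$
\prod_{j<r}b_j^{-1}\le64^{-r}M_r^{-2}.
$$

For a cube $Q$ of side $2^i$, let $E_{r,Q}$ be the event that some $x\in Q$ is active before stage $r$ with $\ell_r=i$. All decisions for this $x$ so far depend only on columns $i,\dots,L$. When $i\ge1$, these columns are shared by every point of $Q_{i-1}(x)$. Hence, on $E_{r,Q}$, at least $2^{-d}|Q|$ points of $Q$ are active with level $i$. This is also true when $i=0$. Summing over cubes of all sizes,

$$
\sum_Q\frac{|Q|}{p}\,\mathbb P_0(E_{r,Q})\le2^d64^{-r}M_r^{-2}.
$$

No factor of $L$ appears, because each location has only one level.

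By (9), the following statement fails with probability at most $16^{-r}/100$:

$$
\text{if }x^*\text{ is active before stage }r,\text{ then }\Lambda_t(Q_{\ell_r}(x^*))\ge y_r\text{ from then on.} \tag{15}
$$

The null probability that some location in a given tile passes is at most $ph_R\le p^{-9}$. By (9) again, except with probability $p^{-7}$,

$$
\text{if }x^*\text{ passes, then }\Lambda_t(Q^*)\ge p^2\text{ from then on.} \tag{16}
$$

### Step 6. The true center passes

Suppose that $x^*$ is active before stage $r<R$ and that $g_\theta(U_r^c)\le f_r$.

Let $F_i$ be the $g_\theta$-probability of $U_r^c$, given that columns $i,\dots,\ell_r$ equal those of $Y^0$. Conditionally on the true mode and the past, $F_i$ is a martingale as $i$ decreases. Except with probability $1/b_r$, every $F_i$ is below $b_rf_r<1$. In particular, $F_{i_0}=0$, which means that $Y^0\in U_r$.

Now exclude also the exceptional events of Steps 1 and 5, and all shortages. By (10) and (15), columns $i_0,\dots,\ell_r$ are unpadded, so $Y\ge Y^0$ there by (12). Since $U_r$ is increasing, $Y\in U_r$, and $x^*$ stays active.

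Every section at $Y$ contains the corresponding section at $Y^0$. Whichever level is selected, we therefore have $g_\theta(V^c)\le b_rf_r$. A union bound over pairs of blocks and (14) give $g_\theta(U_{r+1}^c)\le f_{r+1}$.

By induction, $x^*$ reaches stage $R$. It then passes unless $Y^0\notin U_R$, an additional event of probability at most $f_R$.

The bounds (13) sum to less than $0.001$, because $M_r\ge2^r$ and $n_i\ge2^{i-i_0}$. Also, $\sum_r1/b_r<0.002$. All exceptional events so far have total probability below $0.05$. Outside them, (10) and (16) show that, for the rest of the cycle,

$$
\text{each sensor in a neighbor of }Q^*\text{ has observation probability at least }u_*=c\min\{1,q/s\}. \tag{17}
$$

By (4), the total length of these stages is at most

$$
R+1+Cw\sum_{r=0}^R\Big\{\frac{p}{q2^r}+M_r\Big(1+\frac sq\Big)\Big\}\le C\Big(\frac{pN}{q}+\log\log p\Big).
$$

### Step 7. Confirmation

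Put $z=\sqrt{L+1}+\sqrt{2\log(100p^2A)}$. Consider one more stage, with parameters $(M,p^2)$, where $M=\lceil C\log(pA)/(w\rho^2)\rceil$ is large enough that $\sqrt{Mw}\,\|\theta'\|\ge z+3$.

Let $\bar Y(x)$ be the sum of the rows of $Y(x)$ divided by $\sqrt M$. For a tile $Q$, let $E_Q$ be the event that $\|\bar Y(x)\|\ge z$ for some $x\in Q$. Gaussian concentration and a union bound give $\mathbb P_0(E_Q)\le1/(100pA)$.

When there is no padding, (12) gives

$$
\|\bar Y(x^*)\|\ge\frac{\langle\bar Y(x^*),\theta'\rangle}{\|\theta'\|}\ge z+3+\xi,
$$

where $\xi$ is standard normal. By (9), (13) and (17), outside further events of total probability $0.02$, we have $\Lambda_t(Q^*)\ge pA$ from the end of this stage on. This implies $\bar\Lambda_\tau\ge A$.

The stage has length at most $1+C(1+s/q)\{w+\rho^{-2}\log(pA)\}$. By (4) and (7), this is at most $C\tau_0(A)$, which proves (a).

### Step 8. Isolation

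Let $k$ be the true mode and $l\ne k$. The sum of $(\mu_{k,j}-\mu_{l,j})^2$ over the neighbors of $Q^*$ is at least $\Delta^2$. Indeed, if the two supports meet, both lie in these tiles. If they do not meet, the support of $k$ alone contributes at least $\rho^2$.

Given $C_t$, the conditional mean of the one-step multiplier of $\sqrt{\Lambda_{l,t}/\Lambda_{k,t}}$ is

$$
\exp\Big\{-\tfrac18\sum_{j\in C_t}(\mu_{k,j}-\mu_{l,j})^2\Big\}.
$$

Let $u_{j,t}$ be the conditional probability of observing $j$ at time $t$. By (F3) and the inequality $1-e^{-v/8}\ge v/10$ on $[0,1]$,

$$
\sqrt{\Lambda_{l,t}/\Lambda_{k,t}}\ \exp\Big\{\tfrac1{10}\sum_{t'\le t}\sum_ju_{j,t'}(\mu_{k,j}-\mu_{l,j})^2\Big\}
$$

is a supermartingale. Thus the probability that (17) holds during the last $\tau'$ times, while $\Lambda_{k,\tau}<A'\Lambda_{l,\tau}$ for some $l\ne k$, is at most

$$
K\sqrt{A'}\,e^{-\tau'u_*\Delta^2/10}.
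$$

This is below $0.01$ for $\tau'=\lceil C(1+s/q)\Delta^{-2}\log(KA')\rceil$, which proves (b). ∎

## Appendix D: Proofs of Theorem 3, Corollary 4 and Theorem 5

**Choice of weights.** Let $v_\phi(\pi)$ be the probability of the relevant success event in Proposition 2 under the mode $(x,\phi)$. It does not depend on $x$, because the grid is translated uniformly at random. Proposition 2 gives $\sum_\phi\pi_\phi v_\phi(\pi)\ge3/4$ for every $\pi$.

For fixed data, the probability of each of the finitely many sampling sequences is continuous in $\pi$. The indicator of success is upper semicontinuous in $\pi$. By the reverse Fatou lemma, so is $v_\phi$. The sets $\{\pi:v_\phi(\pi)\ge3/4\}$ therefore satisfy (F4). At a common point of these sets, a cycle succeeds with probability at least $3/4$ under every mode.

**Theorem 3.** By Markov's inequality, an in-control cycle has $\bar\Lambda_\tau\ge A$ with probability at most $1/A$. Hence $\mathbb E_0T\ge A=\gamma$. After the change, the current cycle takes at most $\tau$ more steps, and the expected number of further cycles is at most $4/3$. Thus $D(T)\le3\tau$.

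**Corollary 4.** By (7), $pN/q\ge p/(q\rho^2)$. The assumptions in (a) then give $\tau_0(\gamma)\le4pN/q$. Those in (b) give $\tau_0(\gamma)\asymp pN/q+\rho^{-2}\log\gamma$. Both imply (4), so Theorems 1 and 3 apply.

**Theorem 5.** Since $\Delta\le\rho$, the stated $\tau$ meets the condition of Proposition 2(b). The run-length bound follows as above. A post-change pair of cycles stops with probability at least $9/16$, so the expected number of pairs after the current one is at most two. This gives $D(T)\le6\tau$.

A pre-change cycle reports a mode with probability at most $1/A\le\beta/3$. In a post-change cycle, each $\Lambda_{l,\tau}/\Lambda_{k,\tau}$ has mean one, so a wrong report has probability at most $K/A'=\beta/3$.

The event $\{T>\nu\}$ depends only on pairs completed by time $\nu$. In the pair containing time $\nu+1$, either the first cycle is entirely pre-change or the second is entirely post-change. This pair therefore contributes at most $\beta/3$ to the false isolation probability. The later pairs contribute at most $2\beta/3$. ∎

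## Appendix E: Proof of Proposition 6

The lower bound is (7). Thresholding $\max_\phi\langle Y,\phi\rangle/\|\phi\|$, where $Y$ is the observed vector, gives $N\le C\log(1+|\Phi|)/\rho^2$.

The statistic $\|\sqrt n\,\theta+Z\|^2$ has mean $L+1+n\|\theta\|^2$ and variance $2(L+1)+4n\|\theta\|^2$. Chebyshev's inequality and Lemma 9 give $N\le C\sqrt{L+1}/\rho^2$.

For the last claim, let $e_i$ be the unit vector proportional to the indicator of $\mathbb B(0,2^i)$. Then $0\le\langle e_i,e_{i'}\rangle\le2^{-|i-i'|/2}$. Put $m=\lfloor\sqrt{L+1}\rfloor$, and take $m$ disjoint blocks of $m$ scales.

Let $I$ contain one independent uniform scale from each block. Set $v_I=\sum_{i\in I}e_i$ and $\phi_I=\rho v_I/\|v_I\|$. These are round templates, and $\|v_I\|^2\ge m$.

Let $I'$ be an independent copy of $I$, and condition on it. The function $g(i)=\langle e_i,v_{I'}\rangle$ satisfies $g(i)\le6$ and $\sum_ig(i)\le6m$. If $t=n\rho^2/m\le1/20$, then

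$$
\mathbb E_I\,e^{n\langle\phi_I,\phi_{I'}\rangle}
\le\prod_{\text{blocks}}\Big(1+\frac{2t}{m}\sum_{i\in\text{block}}g(i)\Big)\le e^{12t}<2 .
$$

The mixture thus has chi-square divergence below one from the null, and total variation distance below $1/2$. By (F1), $N\ge m/(20\rho^2)$. ∎

## Appendix F: Proof of Proposition 7

As in Appendix B, either $D(T)\ge\gamma/72$ or there is a test satisfying (8) with $n\le9qD(T)$. Assume the latter.

**(a)** Condition on the schedule, which assigns $\mathsf n_j$ observations to sensor $j$. Put $E=8n\|\phi\|^2/p$. By Markov's inequality, at least $7p/8$ centers satisfy $\sum_j\mathsf n_j\phi_{j-x}^2\le E$.

Each translate of $\phi$ overlaps at most $2^ds$ translates. The uniform mixture over these centers therefore has chi-square divergence at most

$$
\chi=\frac{8\cdot2^ds}{7p}\,(e^E-1).
$$

Averaging the gap in (8) over all centers gives $3/4\le1/8+\sqrt\chi/2$. Hence

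$$
E\ge\log(1+2^{-d}p/s)\ge2^{-d}\log(1+p/s),
$$

which proves (a).

**(b)** The test now has power at least $7/8$ against every permutation of $\phi$. Represent the successive observations of sensor $j$ as increments of a process $W_j$ on $[0,n]$. Under the null, these are independent standard Brownian motions. Let $\mathsf n_j$ be the number of increments used, and put $W_j^*=\max_{u\le\mathsf n_j}W_j(u)$. For $a$ in the support of $\phi$, define

$$
\Gamma_a=|\{j:W_j^*\ge1/\phi_a\}|,\qquad
\Gamma=\sum_a\Gamma_a\le\|\phi\|_*^2\sum_j(W_j^*)^2 .
$$

Given the other paths and the randomization, $\mathsf n_j$ is a bounded stopping time for $W_j$. Doob's $L^2$ inequality gives $\mathbb E_0\Gamma\le4n\|\phi\|_*^2$.

Let $\sigma$ be a uniform injection of the support into the grid. Under a law $\mathbb Q_\sigma$, give $W_{\sigma(a)}$ drift $\phi_a$ until it first hits $1/\phi_a$, and no drift afterward. The density of $\mathbb Q_\sigma$ is a product of factors, one per affected sensor, that are independent under the null, have mean one and are at most $e$.

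For two independent injections, the null expectation of the product of their densities is at most $e^{J}$, where $J$ is the size of the intersection of their ranges. Moreover, $\mathbb Ee^{J}\le\{1+(e-1)s/p\}^s$. The mixture $\bar{\mathbb Q}$ over $\sigma$ is therefore within $O(s/\sqrt p)$ of $\mathbb P_0$ in total variation. The same holds for each mixture $\bar{\mathbb Q}_a$ in which support point $a$ is omitted.

Couple the runs with full and stopped drifts by using the same noise. They agree unless $W^*_{\sigma(a)}\ge1/\phi_a$ for some $a$ in the stopped run. With $h=p/30$, (8) gives

$$
\tfrac78\le\tfrac18+\mathbb P_0(\Gamma>h)+O(s/\sqrt p)
+\sum_a\mathbb E_\sigma\mathbb Q_\sigma\big(W^*_{\sigma(a)}\ge1/\phi_a,\ \Gamma\le h\big).
$$

In term $a$, bound its density factor by $e$. Then average over $\sigma(a)$, which has at least $p-s$ equally likely values given the rest of $\sigma$. The last sum is at most

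$$
\frac e{p-s}\sum_a\mathbb E_{\bar{\mathbb Q}_a}\big[\Gamma_a\mathbf 1\{\Gamma\le h\}\big]
\le\frac{eh}{p-s}\big\{1+O(s^2/\sqrt p)\big\}\le\tfrac18
$$

for large $p$, since $s\le p^{1/5}$. Hence $\mathbb P_0(\Gamma>h)\ge1/2$, and $4n\|\phi\|_*^2\ge p/60$. ∎
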